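\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\mbb}{\mathbb}
\newcommand{\mcal}{\mathcal}
\newcommand{\nop}[1]{\|#1\|_{\operatorname{op}}}

\title{Graph Memory: Exponential Storage Capacity\\ via a Single First Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-DAM is an associative memory that recalls a graph by repeatedly averaging the stored Laplacians with Gibbs weights. Shi (2026) showed that it stores exponentially many random graphs with basins of constant radius. We give a shorter proof, built on one random variable: the sum of a Gaussian kernel over all pairs of memories. Markov's inequality shows that this sum is small. The sum then bounds everything the fixed-point argument needs, namely the separation of the memories, the error of one update and the contraction constant. Hoeffding's inequality, the diameter bound and the asymptotic estimates of the original proof all drop out. We obtain the theorem with its original radius and temperature threshold, for every exponential rate, and with an explicit bound on the number of nodes that depends on the rate alone.
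\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a damaged copy by running a dynamical system that has an attractor near each pattern. The number of patterns it can hold has been a basic concern since the work of \citet{hopfield1982}. Dense associative memories (DAMs) raise this number by sharpening the interaction between query and patterns \citep{krotov2016}, and exponential interactions make it exponential in the dimension \citep{demircigil2017,ramsauer2021}.

\citet{shi2026} recently carried this theory over to weighted graphs. The resulting model, Graph-DAM, compares Laplacians in operator norm, and its main theorem states that exponentially many random graphs are stored at once. The proof, which is the only one we know, works with the two extreme distances between memories. Hoeffding's inequality and a union bound control the smallest distance, and a degree bound controls the largest. Each competing memory is then given the weight allowed by the smallest distance and the displacement allowed by the largest. The polynomial factors this creates are absorbed by two limiting arguments. Yet the competitors act on a query only through a sum of Gaussian weights, and the mean of such a sum is easy to bound. We therefore ask:
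\[
\begin{gathered}
\textit{Does exponential storage follow directly from the expected}\\
\textit{total interference between the memories?}
\end{gathered}
\]

It does. For about $e^{cn}$ graphs on $n$ nodes with Laplacians $L_1,\ldots,L_N$, define the \emph{crosstalk}
\begin{equation}\label{eq:Z}
Z:=\sum_{i\ne j}\exp\{-20c\,\nop{L_i-L_j}^2\}.
\end{equation}
The mean of $Z$ is bounded by a product over edges. If $Z$ is small, so is each of its terms, which separates the memories. In addition, retrieval is $48Z$-Lipschitz on every basin. The contributions of this note are as follows.
\begin{itemize}
\item We prove the storage theorem of \citet[Theorem 3.1]{shi2026} from one expectation and one identity for weighted averages. Beyond calculus, the proof uses only Markov's inequality and Banach's fixed-point theorem.
\item The proof is non-asymptotic and covers every rate $c>0$. One event and one explicit size threshold serve all inverse temperatures $\beta\ge48c$.
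\item The same estimates give the retrieval and spectral guarantees of that paper, with smaller error bounds.
\end{itemize}
Appendix~\ref{app:related} discusses the earlier ideas we use, and Appendix~\ref{app:proofs} contains the proofs.

\medskip
\noindent\textbf{Notations.} We set $[N]=\{1,\ldots,N\}$. The operator norm of a matrix $A$ is $\nop{A}$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\le\cdots\le\lambda_n(A)$. Our rate $c$ is called $c_{\mathrm{sep}}$ in \citet{shi2026}.

\section{Associative Memories on Graph Laplacians}

\subsection{Graphs and the operator metric}

We recall the model of \citet{shi2026}. Let $\mcal G$ consist of the undirected graphs on the node set $[n]$ with nonnegative edge weights and no loops. A graph $G$ with adjacency matrix $W$ has Laplacian $L_G=D-W$, where $D$ is the diagonal matrix of row sums of $W$. The Laplacian determines the graph, so we identify the two. Distances are measured by
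\[
d_n(G,G'):=n^{-1/2}\nop{L_G-L_{G'}}.
\]

\subsection{The retrieval operator}

Fix memories $G_1,\ldots,G_N\in\mcal G$ with Laplacians $L_1,\ldots,L_N$, and an inverse temperature $\beta>0$. For any $X\in\mbb R^{n\times n}$, put
\[
w_j(X):=\frac{\exp\{-\beta\nop{X-L_j}^2\}}{\sum_{\ell=1}^N\exp\{-\beta\nop{X-L_\ell}^2\}},
\qquad
\mcal T(X):=\sum_{j=1}^N w_j(X)L_j .
\]
Every value of $\mcal T$ is a convex combination of the $L_j$, and hence is the Laplacian of a graph in $\mcal G$. Retrieval from a query $G^{(0)}$ is the iteration $G^{(t+1)}=\mcal T(G^{(t)})$.

\section{Storage and Retrieval Guarantees}

\subsection{Storage Capacity}

We use the notion of storage in \citet[Definition 3.1]{shi2026}.

\begin{Definition}[Graph storage]\label{def:storage}
Let $B_i(r):=\{G\in\mcal G: d_n(G,G_i)<r\}$. The graphs $G_1,\ldots,G_N$ are \emph{stored with radius $r$} if the basins $B_i(r)$ are pairwise disjoint, each $B_i(r)$ contains exactly one fixed point $G_i^\star$ of $\mcal T$, and retrieval from every query in $B_i(r)$ converges to $G_i^\star$. We write $L_i^\star$ for the Laplacian of $G_i^\star$.
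\end{Definition}

\begin{Theorem}[Exponential storage capacity]\label{thm:storage}
Let $c>0$ and $\delta\in(0,1)$, and let
\[
n\ge n_0:=\big\lceil\max\{10+80c,\ 4/c\}\big\rceil,
\qquad
N=\lfloor\sqrt\delta\,e^{cn}\rfloor .
\]
Let the edge weights $W_{i,uv}$ of $G_i$, for $i\in[N]$ and $1\le u<v\le n$, be independent and uniform on $[0,1]$. Then, with probability at least $1-\delta$, for all $\beta\ge48c$ simultaneously, the graphs $G_1,\ldots,G_N$ are stored with radius $r_0:=1/(4\sqrt{24})$.
\end{Theorem}

\begin{Remark}
This contains Theorem 3.1 of \citet{shi2026}. The number of memories, the probability and the threshold $48c$ are the same, and $r_0$ is the radius chosen in the original proof. That proof takes $c<1/288$. It also needs $4\sqrt n\,(N-1)e^{-\beta n/48}\le r_0$, so as written it gives an $n_0$ that diverges as $\beta\downarrow48c$. Our $n_0$ depends on neither $\beta$ nor $\delta$.
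\end{Remark}

\begin{Remark}
The law of the weights enters our proof only through the bound on $\mbb EZ$, and no tail assumption is needed there. Take any i.i.d.\ nonnegative weights for which the difference $\xi$ of two independent copies has $\mbb E\xi^2\in[1/6,\infty]$. Fatou's lemma, applied to $(1-e^{-s\xi^2})/s$, gives $\mbb Ee^{-s\xi^2}\le e^{-s/6+o(s)}$ as $s\downarrow0$. The computation \eqref{eq:mean} below then gives $\mbb EZ\le\delta e^{-4cn/3+o(n)}$. Hence Theorem~\ref{thm:storage} holds for these weights too, with $n_0$ depending on $c$ and on their law.
\end{Remark}

\subsection{Retrieval Guarantees}

The remaining results hold on the event of probability at least $1-\delta$ constructed for Theorem~\ref{thm:storage}, for every $\beta\ge48c$ and $i\in[N]$. Set
\[
\eta:=\frac{\beta}{40}-c\ \ge\ \frac c5,
\qquad
\rho:=\min\Big\{48e^{-cn},\ \frac{\beta n}{5}\sqrt\delta\,e^{-\eta n}\Big\}\ <\ 0.9 .
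\]

\begin{Theorem}[Graph retrieval guarantee]\label{thm:retrieval}
If $G^{(0)}\in B_i(r_0)$, then all iterates lie in $B_i(r_0)$ and
\[
d_n(G^{(t)},G_i^\star)\le\rho^t\,d_n(G^{(0)},G_i^\star)\le2r_0\rho^t .
\]
In particular, $d_n(G^{(t)},G_i^\star)\le\varepsilon$ once $t\ge\log(2r_0/\varepsilon)/\log(1/\rho)$.
\end{Theorem}

\begin{Theorem}[One-step retrieval error]\label{thm:onestep}
Every $G\in B_i(r_0)$ satisfies $d_n(\mcal T(G),G_i)\le\frac14\sqrt\delta\,e^{-\eta n}$.
\end{Theorem}

These imply Theorems 3.2 and 3.3 of \citet{shi2026}. There the contraction constant has order $\beta n^2\sqrt\delta\,e^{-(\beta/48-c)n}$, and the one-step bound is $4\sqrt{\delta n}\,e^{-(\beta/48-c)n}$.

\subsection{Spectral Property Guarantees}

Theorem 3.4 of \citet{shi2026} follows with the rate $\rho$. We deduce it from Theorem~\ref{thm:retrieval} in the same way as that paper does.

\begin{Theorem}[Spectral recovery]\label{thm:spectral}
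Let $G^{(0)}\in B_i(r_0)$, let $L^{(t)}$ be the Laplacian of $G^{(t)}$, and put $\varepsilon_t:=2r_0\sqrt n\,\rho^t$. Then $\nop{L^{(t)}-L_i^\star}\le\varepsilon_t$, and the following hold.
\begin{enumerate}
\item (Eigenvalues.) $|\lambda_k(L^{(t)})-\lambda_k(L_i^\star)|\le\varepsilon_t$ for all $k\in[n]$.
\item (Eigenspaces.) Suppose $\mu_K:=\lambda_{K+1}(L_i^\star)-\lambda_K(L_i^\star)>0$. The spans $U^{(t)}$ and $U^\star$ of the first $K$ eigenvectors of $L^{(t)}$ and $L_i^\star$ satisfy $\nop{\sin\Theta(U^{(t)},U^\star)}\le2\varepsilon_t/\mu_K$.
\item (Diffusion.) $\nop{e^{-\tau L^{(t)}}-e^{-\tau L_i^\star}}\le\tau\varepsilon_t$ for all $\tau>0$.
\end{enumerate}
\end{Theorem}

\section{Conclusion and Limitations}

The exponential capacity of Graph-DAM follows from the single inequality $\mbb EZ\le\delta e^{-cn}$. Each competitor is kept at its actual distance, where its Gaussian weight already outweighs its displacement, so the diameter of the memories plays no role. The deterministic half of the proof is valid for any norm. We have not optimized the radius or the threshold $48c$, and we prove no upper bound on capacity. As in the original theorem, the graphs have independent weights on a common node set.

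\subsection*{AI use statement}
This note, including its proofs, was written by an AI model.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Capacity through separation and contraction.}
\citet{ramsauer2021} proved exponential capacity for continuous Hopfield networks by bounding the worst separation between random patterns and applying Banach's theorem near each of them. \citet{tankala2025} followed this plan for Gaussian distributions, and \citet{shi2026} followed it for graphs. For a compactly supported kernel on a manifold, \citet{bala2026} reduce the retention of all random patterns to the absence of close pairs. The crosstalk $Z$ can be read as a smoothed count of such pairs.

\paragraph{Sums of exponential weights.}
The quantity $Z$ is not new in itself. In Euclidean space, the logarithm of an average Gaussian kernel over pairs is the uniformity loss of \citet{wang2020}. \citet{wu2024} minimize the same loss to spread out the patterns of a Hopfield model. \citet{lucibello2024} analyze the total weight of competing patterns as the partition function of a random energy model. Applying Markov's inequality to a sum of pairwise confusion terms is also a classical device in random coding \citep{gallager1965}. Our bound on $\mbb EZ$ is the usual exponential-moment computation behind Chernoff bounds.

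\paragraph{Relation to the original proof.}
From \citet{shi2026} we keep the comparison of the operator norm with the sum of squared entries, the weight ratios $q_j$ with a Lipschitz bound on their exponents, and the appeal to Banach's theorem. What we add is the observation that the exponential moment is already the quantity that controls retrieval. There is no need to turn it into a tail bound on distances and then rebuild a sum of weights from worst cases. Table~\ref{tab:compare} shows what this removes. No result of that paper is assumed.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Step & \citet{shi2026} & This note\\
\midrule
Probability & Hoeffding's inequality, union bound & Markov's inequality for $Z$\\
Smallest distance & from the tail bound & one term of $Z$\\
Largest distance & from a bound on the degrees & not needed\\
Invariance & $\sqrt n\,Ne^{-\beta n/48}\to0$ & $48Z<1$\\
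Contraction & $C\beta n^2Ne^{-\beta n/48}\to0$ & $48Z<1$\\
\bottomrule
\end{tabular}
\caption{The main input to each step in the two proofs of the storage theorem.}
\label{tab:compare}
\end{table}

\section{Proofs}\label{app:proofs}

Throughout, $d_{ij}:=\nop{L_i-L_j}$ and $R:=r_0\sqrt n$, so that $16R^2=n/24$.

\subsection{Proof of Theorem \ref{thm:storage}}

There are two steps.
\begin{itemize}
\item A bound on $\mbb EZ$ shows that $Z\le e^{-cn}$ with probability at least $1-\delta$.
\item On that event, one identity shows that $\mcal T$ preserves and contracts a ball around each memory.
\end{itemize}

\begin{proof}
\emph{Step 1: the crosstalk is small.}
For $i\ne j$, the differences $\xi_{uv}=W_{i,uv}-W_{j,uv}$ with $u<v$ are independent and have density $1-|x|$ on $[-1,1]$. Thus $\mbb E\xi_{uv}^2=1/6$ and $\mbb E\xi_{uv}^4=1/15$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\mbb Ee^{-s\xi_{uv}^2}\le1-\frac s6+\frac{s^2}{30}\le\exp\Big\{-\frac s6+\frac{s^2}{30}\Big\}
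\qquad(s\ge0).
\]
Each column of $L_i-L_j$ has Euclidean length at most $d_{ij}$, so $nd_{ij}^2\ge2\sum_{u<v}\xi_{uv}^2$. Take $s=40c/n$ and multiply over the $\binom n2$ edges. Since $N^2\le\delta e^{2cn}$ and $n\ge10+80c$, the sum \eqref{eq:Z} satisfies
\begin{equation}\label{eq:mean}
\mbb EZ\le N^2\big(\mbb Ee^{-s\xi_{12}^2}\big)^{\binom n2}
\le\delta\exp\Big\{2cn-\frac{10c(n-1)}{3}+\frac{80c^2}{3}\Big\}
\le\delta e^{-cn}.
\end{equation}
By Markov's inequality, $Z\le e^{-cn}$ with probability at least $1-\delta$. We work on this event, which does not involve $\beta$.

Each term of $Z$ is at most $e^{-cn}$, so $d_{ij}^2\ge n/20>16R^2$. Hence $d_{ij}>4R$, and the basins are disjoint. Next, use $x\le12e^{x/12}$ with $x=\beta d_{ij}^2$, together with $5\beta/12\ge20c$ and $cn\ge4$, to get
\begin{equation}\label{eq:kappa}
\kappa_i:=4\sum_{j:\,j\ne i}\beta d_{ij}^2\,e^{-\beta d_{ij}^2/2}\ \le\ 48Z\ \le\ 48e^{-cn}\ <\ 1 .
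\end{equation}

\emph{Step 2: small crosstalk implies storage.}
Fix $i$, let $\mcal B:=\{X\in\mbb R^{n\times n}:\nop{X-L_i}\le R\}$, and write
\[
q_j(X):=\frac{w_j(X)}{w_i(X)}=e^{-\beta g_j(X)},
\qquad
g_j(X):=\nop{X-L_j}^2-\nop{X-L_i}^2 .
\]
Let $j\ne i$. By the triangle inequality, on $\mcal B$ the function $g_j$ is at least $(d_{ij}-R)^2-R^2\ge d_{ij}^2/2$, and it is Lipschitz with constant $2(d_{ij}+R)+2R\le3d_{ij}$. So for $X,Y\in\mcal B$,
\begin{equation}\label{eq:q}
q_j(X)\le e^{-\beta d_{ij}^2/2},
\qquad
|q_j(X)-q_j(Y)|\le3\beta d_{ij}\,e^{-\beta d_{ij}^2/2}\,\nop{X-Y},
\end{equation}
the second by the mean value theorem for $x\mapsto e^{-\beta x}$. Since $q_i\equiv1$, the total $Q(X):=\sum_jq_j(X)$ is at least $1$. The definition of $\mcal T$ gives, for every matrix $M$,
\begin{equation}\label{eq:identity}
Q(X)\big(\mcal T(X)-M\big)=\sum_{j=1}^Nq_j(X)(L_j-M).
\end{equation}

First take $M=L_i$. By \eqref{eq:q}, $d_{ij}>4R$ and $16\beta R^2\ge2cn\ge1$,
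\begin{equation}\label{eq:self}
\nop{\mcal T(X)-L_i}\le\sum_{j:\,j\ne i}d_{ij}\,e^{-\beta d_{ij}^2/2}
\le\frac{\kappa_i}{16\beta R}\le\kappa_iR<R .
\end{equation}
Now take $M=\mcal T(Y)$, and subtract \eqref{eq:identity} at $Y$, whose left side is zero:
\[
Q(X)\big(\mcal T(X)-\mcal T(Y)\big)=\sum_{j:\,j\ne i}\big(q_j(X)-q_j(Y)\big)\big(L_j-\mcal T(Y)\big).
\]
Here $\nop{L_j-\mcal T(Y)}\le d_{ij}+R\le\frac54d_{ij}$ by \eqref{eq:self}. As $3\cdot\frac54\le4$, \eqref{eq:q} yields
\begin{equation}\label{eq:contract}
\nop{\mcal T(X)-\mcal T(Y)}\le\kappa_i\nop{X-Y}.
\end{equation}

Thus $\mcal T$ is a contraction of the closed ball $\mcal B$ into itself. By Banach's theorem it has exactly one fixed point in $\mcal B$, and every orbit starting in $\mcal B$ converges to that point. The fixed point is a value of $\mcal T$, so it is a graph Laplacian, and by \eqref{eq:self} it lies in $B_i(r_0)\subset\mcal B$. This verifies Definition~\ref{def:storage}.
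\end{proof}

\subsection{Proof of Theorem \ref{thm:retrieval}}

\begin{proof}
The function $xe^{-x/2}$ decreases for $x\ge2$, and $\beta d_{ij}^2\ge\beta n/20\ge2$. Therefore
\begin{equation}\label{eq:rate}
\kappa_i\le4N\,\frac{\beta n}{20}\,e^{-\beta n/40}\le\frac{\beta n}{5}\sqrt\delta\,e^{-\eta n}.
\end{equation}
Together with \eqref{eq:kappa}, this gives $\kappa_i\le\rho$. The iterates stay in $B_i(r_0)$ by \eqref{eq:self}. Apply \eqref{eq:contract} $t$ times with $Y=L_i^\star$, and note that $B_i(r_0)$ has diameter at most $2r_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:onestep}}

\begin{proof}
By \eqref{eq:self}, \eqref{eq:rate} and $80r_0>4$,
\[
d_n(\mcal T(G),G_i)\le\frac{\kappa_i}{16\beta r_0n}
\le\frac{\sqrt\delta\,e^{-\eta n}}{80r_0}
\le\frac14\sqrt\delta\,e^{-\eta n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral}}

\begin{proof}
Put $A=L^{(t)}$ and $B=L_i^\star$. Theorem~\ref{thm:retrieval} gives $\nop{A-B}\le\varepsilon_t$. Claim 1 is then Weyl's inequality, $|\lambda_k(A)-\lambda_k(B)|\le\nop{A-B}$.

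Claim 2 is trivial if $\varepsilon_t>\mu_K/2$. Otherwise claim 1 gives $\gamma:=\lambda_{K+1}(A)-\lambda_K(B)\ge\mu_K/2$. For symmetric $A,B$ with $\gamma>0$, the $\sin\Theta$ theorem of \citet{davis1970} states that the spans of their first $K$ eigenvectors satisfy $\nop{\sin\Theta}\le\nop{A-B}/\gamma$. The claim follows.

For claim 3, differentiating $e^{-(\tau-s)A}e^{-sB}$ in $s$ gives
\[
e^{-\tau B}-e^{-\tau A}=\int_0^\tau e^{-(\tau-s)A}(A-B)e^{-sB}\,ds .
\]
Laplacians are positive semidefinite, so both exponentials in the integrand have norm at most $1$.
\end{proof}

\end{document}
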